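# Complexity of Teaching by a Bounded Number of Lies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kobayashi and Shinohara observed that a teacher with few examples can sometimes reduce the worst case error of a consistent learner by mislabeling an example. They asked what happens over infinite input spaces and arbitrary distributions. We prove that lying removes the dependence of the number of examples on the accuracy. For every target in every class of VC dimension $d$, there is a fixed finite set of truthful examples after which $2d$ further examples, at most $d$ of them false, achieve arbitrarily small error under any distribution. Both constants are optimal. For arbitrary classes we prove a dichotomy: either a bounded number of examples suffices, or the error can decay arbitrarily slowly.

We also give quantitative results for finite input spaces. For example, every Boolean threshold function on $n\ge 17$ variables can be taught by $2n$ examples with error at most $n^3/2^n$. A truthful teacher may need $2^{n-1}/n^3$ examples for the same error.

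## 1 Introduction

The theory of teaching asks how much a learner gains when its examples are chosen by someone who knows the target. In the classical model [SM91, GK95], the examples must exclude every other concept, and even simple classes may require the whole input space. Kobayashi and Shinohara [KS09] instead fixed the number $k$ of examples and minimized the largest error of a consistent concept. They computed this *optimal teaching error* for monomials, and found that an optimal teacher sometimes has to lie.

How much can lying achieve in general? A truthful sample of error $\varepsilon$ is an $\varepsilon$-net. In VC dimension $d$ it needs $O((d/\varepsilon)\log(1/\varepsilon))$ examples [HW87], and this is tight for $d\geq2$ [KPW92]. Even for the empty target among the arcs of a circle, $k$ truthful examples leave error at least $1/k$. To our knowledge, no better general upper bound was known for a teacher who may lie.

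Theorem 9 in Section 3 shows that, for every target in every class of finite VC dimension, the optimal teaching error *is zero at some finite $k$*. This $k$ depends on neither the accuracy nor the distribution, and only $2d$ of the examples have to be chosen according to them. The theorem applies, for instance, to intersections of a fixed number of halfspaces and to ReLU networks of a fixed architecture, on any Borel set of inputs. The learner is still an arbitrary consistent one.

For which classes does a bounded number of examples suffice? Theorem 15 in Section 4 identifies the exact obstruction, and shows that in its presence no rate of decay can be guaranteed. These two theorems answer the question of [KS09] on infinite input spaces and general distributions.

The number of fixed examples in Theorem 9 depends on the target, and in general it must. Section 5 removes these examples for halfspaces under uniform or atomless distributions. It also determines, up to constant factors, the worst case error for halfspaces on $N$ points of $\mathbf R^n$.

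That inconsistent teachers can help was shown earlier by Balbach and Zeugmann [BZ06] for randomized learners. The closest general results say that *some* concept is easy to teach. Every finite class of VC dimension $d$ contains a concept whose teaching dimension is bounded in terms of $d$ [CCT16]. The bound $O(d^2)$ of [HWLW17] was recently shown to be optimal [HS26]. Bays, Kaplan, and Simon [BKS21] extended [CCT16] to infinite closed classes, and deduced that concepts which are easy in their sense are dense. Their bound grows with the number of instances on which the easy concept must agree with the target, whereas ours does not.

For halfspaces, and more generally for shortest-path-closed classes, the *average* teaching dimension is below $2d$ [DFSZ14]. For threshold functions it is at most $2n$ [Ant26], although the worst case is $2^n$ [ABS95]. We obtain these average case budgets for every target, at the price of a very small error.

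## 2 Preliminaries

We write $[i,j]$ for the integers from $i$ to $j$. Logarithms are binary unless a base is shown.

### 2.1 Concept Class

A *concept class* over an input space $X$ is a nonempty set $\mathcal C\subseteq 2^X$. We identify a concept with its indicator function. A *sample* is a finite set $S\subseteq X\times\{0,1\}$ of examples. The set of concepts consistent with $S$ is $\mathit{CONS}(S,\mathcal C)$, and $S$ is *realizable* if this set is nonempty. A finite set is *shattered* if all its labelings are realizable. The *VC dimension* is the supremum of the sizes of shattered sets. For $Z\subseteq X$, let $\mathcal C|_Z:=\{h\cap Z\mid h\in\mathcal C\}$.

We make the following measurability assumption throughout. Singletons and concepts are measurable, and for every distribution $D$ and every $b\in\{0,1\}^n$, the set of $(x_1,\dots,x_n)$ for which $\{(x_i,b_i)\}_i$ is realizable is measurable in the completion of $D^n$. This holds for countable input spaces, for countable classes of measurable sets, and for classes with a Borel parametrization over a Borel subset of $\mathbf R^n$.

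### 2.2 Teaching Error

The following is the model of [KS09], with suprema and infima in place of maxima and minima.

**Definition 1 (Optimal Teaching Error).** *For a target $c\in\mathcal C$, a distribution $D$, and a realizable sample $S$, let*
$$\mathit{TE}^D(c,\mathcal C,S):=\sup_{h\in \mathit{CONS}(S,\mathcal C)}D(c\Delta h).$$
*A sample that is not realizable has teaching error $1$. Let*
$$\mathit{OptTE}^D_k(c,\mathcal C):=\inf_{|S|\le k}\mathit{TE}^D(c,\mathcal C,S),\qquad \mathit{OptTE}^D_k(\mathcal C):=\sup_{c\in\mathcal C}\mathit{OptTE}^D_k(c,\mathcal C).$$

We omit $D$ when it is uniform on a finite $X$. The *teaching dimension* $\mathit{TD}(h,\mathcal C)$ is the least size of a sample $S$ with $\mathit{CONS}(S,\mathcal C)=\{h\}$.

Once the target $c$ is fixed, $x^\top:=(x,c(x))$ is the *truthful example* at $x$, and $x^\bot:=(x,1-c(x))$ is the *lie* at $x$. For a set $G$, let $G^\top:=\{x^\top\mid x\in G\}$.

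**Definition 2 (Forcing).** *A sample $S$* forces $c$ on $Y\subseteq X$ *if it is realizable and every concept consistent with it agrees with $c$ on $Y$.*

A finite set $Y$ is an *$\varepsilon$-net* for $(c,D)$ if $D(c\Delta h)\le\varepsilon$ for every $h\in\mathcal C$ that agrees with $c$ on $Y$. A sample that forces $c$ on an $\varepsilon$-net has teaching error at most $\varepsilon$.

We obtain nets from Talagrand's theorem. Let $D_N$ be the empirical distribution of $N$ independent draws from $D$.

**Fact 3 ([Tal87]).** *Let $\mathcal F$ be a class of measurable sets for which $\sup_{f\in\mathcal F}|D_N(f)-D(f)|$ does not tend to $0$ almost surely. Then there is a measurable set $A$ with $D(A)>0$ such that, for every $n$, the set of $(s,t)\in A^n\times A^n$ for which some $f\in\mathcal F$ contains every $t_i$ and no $s_i$ has outer measure $D(A)^{2n}$.*

**Lemma 4.** *Suppose that no infinite set has all its finite subsets shattered by $\mathcal C$. Then for all $c\in\mathcal C$ and $D$,*
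$$\sup_{h\in\mathcal C}|D_N(c\Delta h)-D(c\Delta h)|\to0\quad\text{almost surely},\tag{1}$$
*and an $\varepsilon$-net exists for every $\varepsilon>0$. If the VC dimension is at most $d$, its size can be bounded by a positive integer $\nu_d(\varepsilon)$ that depends only on $d$ and $\varepsilon$.*

**Proof:** The class $\mathcal F:=\{c\Delta h\mid h\in\mathcal C\}$ satisfies our measurability assumption and shatters the same sets as $\mathcal C$. Suppose that (1) fails. Take $A$ from Fact 3, and draw an independent sequence from $D$ conditioned on $A$. Almost surely, for any two disjoint finite index sets of equal size, some member of $\mathcal F$ contains the points of the first and none of the second. The points are therefore distinct and every finite set of them is shattered, a contradiction.

By (1), some empirical distribution has deviation at most $\varepsilon/2$. Its support is an $\varepsilon$-net for $(c,D)$. So is every $\varepsilon/2$-net for this empirical distribution, and the theorem of Haussler and Welzl [HW87] provides one whose size is bounded in terms of $d$ and $\varepsilon$. ■

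## 3 Teaching Complexity of Classes of Finite VC Dimension

In this section, $\mathcal C$ has VC dimension at most $d$, and $c\in\mathcal C$ is the target.

The idea is as follows. If a short sample fails, then the learner can still make a mistake in a known finite set, and the teacher can adopt that mistake as a further lie. The mistake depends on the sample, but Ramsey's theorem makes it the same for a large family of samples. Each repetition then enlarges a shattered set by one, so at most $d$ repetitions are possible. The arrays used below resemble the mutually indiscernible sequences of model theory (see [Sim15]).

**Definition 5 (Hard Sets and Ladders).** *Let $G\subseteq X$ be finite.*

1. *A* hint *is a sample with at most $d$ truthful examples and at most $d$ lies. A finite set $Y$ is* hard over $G$ *if there is no hint $S$ such that $G^\top\cup S$ forces $c$ on $Y$.*
2. *Let $(a_{i,s})_{i\in[1,j],\,s\in[1,m]}$ be an array of instances. A* selection *$\sigma$ chooses two positions $s_i<t_i$ in each row $i$, and defines*
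$$S_\sigma:=\{a_{i,s_i}^\top,\ a_{i,t_i}^\bot\mid i\in[1,j]\}.$$
*The array is a* $(j,m)$-ladder over $G$ *if $G^\top\cup S_\sigma$ is realizable for every selection $\sigma$.*

Thus $Y$ is hard over $G$ exactly when, for every hint $S$,
$$G^\top\cup S\text{ is realizable}\ \Rightarrow\ \exists y\in Y,\ \ G^\top\cup S\cup\{y^\bot\}\text{ is realizable}.\tag{2}$$
A finite superset of a hard set is hard. The empty array is a $(0,m)$-ladder over every $G$, because $c\in\mathcal C$.

We use the product form of Ramsey's theorem.

**Fact 6 ([GRS90]).** *For all $j,m,q$ there is an integer $\mathit{Ram}(j,m,q)$ with the following property. If $M\ge \mathit{Ram}(j,m,q)$ and $\binom{[1,M]}2^j$ is colored with $q$ colors, then there are $m$-element sets $I_1,\dots,I_j\subseteq[1,M]$ such that $\binom{I_1}2\times\dots\times\binom{I_j}2$ is monochromatic.*

We take $\mathit{Ram}$ to be at least $m$ and nondecreasing in each argument. Two lemmas prepare for Theorems 9 and 10.

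**Lemma 7.** *There is no $(d+1,3)$-ladder over $\emptyset$.*

**Proof:** Choosing positions $(2,3)$ in row $i$ gives $a_{i,2}$ its true label, and choosing $(1,2)$ gives it the false label. The choices in different rows are independent. Hence the $d+1$ instances $a_{i,2}$ would be distinct and shattered. ■

**Lemma 8.** *Let $j\le d$, and let $G,Y_1,\dots,Y_m$ be finite. Suppose that $Y_t$ is hard over $G\cup\{y_1,\dots,y_{t-1}\}$ for every $t$ and all $y_1\in Y_1,\dots,y_{t-1}\in Y_{t-1}$. Let $M\ge \mathit{Ram}(j,m,\prod_t|Y_t|)$. If there is a $(j,M)$-ladder over $G\cup Y_1\cup\dots\cup Y_m$, then there is a $(j+1,m)$-ladder over $G$.*

**Proof:** Fix a selection $\sigma$ of the given ladder. Since $j\le d$, the sample $S_\sigma$ is a hint.

We choose $y_t(\sigma)\in Y_t$ for $t=1,\dots,m$ in turn. At step $t$, the sample
$$(G\cup\{y_1(\sigma),\dots,y_{t-1}(\sigma)\})^\top\cup S_\sigma$$
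is realizable, because the ladder is over $G\cup Y_1\cup\dots\cup Y_m$. By (2), there is $y_t(\sigma)\in Y_t$ such that
$$(G\cup\{y_1(\sigma),\dots,y_{t-1}(\sigma)\})^\top\cup S_\sigma\cup\{y_t(\sigma)^\bot\}\quad\text{is realizable}.\tag{3}$$

Give $\sigma$ the color $(y_1(\sigma),\dots,y_m(\sigma))$. By Fact 6, we can keep $m$ positions in each row so that all remaining selections have the same color $(y_1,\dots,y_m)$. Append this sequence as a new row.

For every remaining selection $\sigma$ of the old rows and all $s<t$, the sample $G^\top\cup S_\sigma\cup\{y_s^\top,y_t^\bot\}$ is contained in the sample in (3). It is therefore realizable, and the new array is a $(j+1,m)$-ladder over $G$. ■

We can now prove the main theorem.

**Theorem 9.** *Let $\mathcal C$ have VC dimension at most $d$, and let $c\in\mathcal C$. There is a finite set $G\subseteq X$ with the following properties.*

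1. *For every finite $Y\subseteq X$, there is a hint $S$ such that $G^\top\cup S$ forces $c$ on $Y$.*
2. *For every distribution $D$ and every $\varepsilon>0$, there is a hint $S$ with $\mathit{TE}^D(c,\mathcal C,G^\top\cup S)\le\varepsilon$.*

*In particular, for $k=|G|+2d$,*
$$\mathit{OptTE}^D_k(c,\mathcal C)=0\qquad\text{for every distribution }D.$$

**Proof:** Suppose that no finite set has property 1. Then for every finite $G$ there is a finite set $Y(G)$ that is hard over $G$.

We show by induction on $j\le d+1$ that a $(j,m)$-ladder over $G$ exists for every $m\ge 3$ and every finite $G$. The case $j=0$ was noted above. For the step from $j\le d$ to $j+1$, fix $m$ and $G$, and define successively
$$Y_t:=\bigcup_{G'\subseteq Y_1\cup\dots\cup Y_{t-1}}Y(G\cup G')\qquad(t\in[1,m]).$$
These finite sets satisfy the hardness assumption of Lemma 8. The induction hypothesis gives a $(j,M)$-ladder over $G\cup Y_1\cup\dots\cup Y_m$ for the required $M$. Lemma 8 then gives a $(j+1,m)$-ladder over $G$.

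The case $j=d+1$, $m=3$, $G=\emptyset$ contradicts Lemma 7. This proves property 1. Property 2 follows by taking for $Y$ an $\varepsilon$-net from Lemma 4. ■

We call $G^\top$ the *preamble*. Property 1 is purely combinatorial and needs no measurability.

When $X$ is finite, one may take $G=X$, and Theorem 9 says nothing. The next theorem is a uniform version that also has content for finite classes. Starting from $2d+2$ examples, the teacher reaches error zero after at most $d$ increases of the budget. Each increase is determined by the current budget and error alone.

**Theorem 10.** *For every $d$ there is a function $g_d$ such that the following holds for every class $\mathcal C$ of VC dimension at most $d$, every $c\in\mathcal C$, and every $D$. Define*
$$k_0:=2d+2,\qquad \varepsilon_i:=\mathit{OptTE}^D_{k_i}(c,\mathcal C),\qquad k_{i+1}:=g_d(k_i,\varepsilon_i)\ \text{ if }\varepsilon_i>0.$$
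*Then $\varepsilon_i=0$ for some $i\le d$.*

**Proof:** Put
$$g_d(k,\varepsilon):=k+\nu+\mathit{Ram}(d,k+1,\nu^{k+1}),\qquad\text{where }\nu:=\nu_d(\varepsilon/2).$$
Suppose that $\varepsilon_0,\dots,\varepsilon_d$ are all positive. Let $Z_i$ be an $\varepsilon_i/2$-net of size at most $\nu_d(\varepsilon_i/2)$. No sample of size at most $k_i$ forces $c$ on $Z_i$. Hence $Z_i$ is hard over every set of size at most $k_i-2d$.

Let $G_0:=\emptyset$ and $m_0:=3$, and let
$$G_{i+1}:=G_i\cup Z_i,\qquad m_{i+1}:=\mathit{Ram}(d,m_i,|Z_i|^{m_i}).$$
We claim that
$$|G_i|+m_i-1\le k_i-2d.\tag{4}$$
This is an equality for $i=0$. If it holds for $i$, then $m_i\le k_i+1$ and $|G_i|\le k_i-2d$, so the definition of $g_d$ gives it for $i+1$.

By (4), Lemma 8 applies with $G=G_i$, $m=m_i$, and $Y_1=\dots=Y_m=Z_i$. It turns a $(d-i,m_{i+1})$-ladder over $G_{i+1}$ into a $(d-i+1,m_i)$-ladder over $G_i$. Start with the empty ladder over $G_{d+1}$ and apply this for $i=d,\dots,0$. The result contradicts Lemma 7. ■

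The function $g_d$ grows very quickly, and we do not claim that it is optimal. The other parameters of the two theorems are optimal.

**Theorem 11.** *Let $d\ge1$. In Theorem 9, the bound $2d$ on the size of a hint and the bound $d$ on the number of lies cannot be lowered, and $|G|$ cannot be bounded in terms of $d$. In Theorem 10, the bound $i\le d$ cannot be lowered for any function $g$ that is nondecreasing in $k$ and nonincreasing in $\varepsilon$.*

**Proof:** For the size of a hint, let $X:=[1,d]\times(\mathbf R\setminus\{0\})$. The concepts $\{(i,x)\mid x>\theta_i\}$ with $\theta\in\mathbf R^d$ form a class of VC dimension $d$. The target is given by $\theta=0$.

Given $G$, choose $\eta>0$ such that $|x|>2\eta$ for all $(i,x)\in G$. Let $D$ be uniform on the $2d$ points $(i,\pm\eta)$. If $|S|<2d$, then $S$ has at most one example in some copy $i$ of the line. The values of $\theta_i$ allowed by $G^\top$ include all those with $|\theta_i|\le2\eta$, and the values allowed by $S$ form a half-line or the whole line. So if $G^\top\cup S$ is realizable, it allows a value with $|\theta_i|\ge2\eta$. Its teaching error is therefore at least $1/(2d)$.

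For the other claims, let $X$ be a disjoint union of $X_1,\dots,X_d$. The sets with at most one element in each $X_i$ form a class of VC dimension $d$. The target is $\emptyset$.

First let every $X_i$ be infinite. Given $k$, let $D$ be uniform on a set with $k+1$ points in each $X_i$. A realizable sample of size at most $k$ with fewer than $d$ lies has no lie in some $X_i$, and omits a point of positive mass there. Some consistent concept contains that point. The error is thus at least $1/(d(k+1))$, so fewer than $d$ lies do not suffice with any preamble.

Next let $|X_i|=N_i$ be finite, and give each of its points mass $1/(dN_i)$. A sample of size $k<N_i$ either lies in $X_i$, or is truthful there and omits a point. Hence
$$\mathit{OptTE}^D_k(\emptyset,\mathcal C)\ge 1/(dN_i)\qquad(k<N_i).$$
This shows that $|G|$ is unbounded. Finally, put $K_0:=k_0$, $N_{i+1}:=K_i+1$, and $K_{i+1}:=g(K_i,1/(dN_{i+1}))$. By induction, $k_i\le K_i$ and $\varepsilon_i\ge1/(dN_{i+1})>0$ for all $i\le d-1$. ■

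## 4 Teaching Complexity of Arbitrary Classes

We now drop the assumption on the VC dimension. The obstruction to teaching by a bounded number of examples is modeled on Schreier's family of finite sets $A$ of positive integers with $|A|\le\min A$ [Sch30].

**Definition 12 (Schreier Sequence).** *A sequence $x_1,x_2,\dots$ of distinct instances is a* Schreier sequence for $c$ *if, for every $i$, the concepts that agree with $c$ on $x_1,\dots,x_{i-1}$ shatter every $i$-element subset of $\{x_i,x_{i+1},\dots\}$.*

An infinite set whose finite subsets are all shattered yields a Schreier sequence, and a Schreier sequence makes the VC dimension infinite. Neither implication can be reversed. Schreier's family with target $\emptyset$ is a counterexample to the first converse. For the second, take disjoint finite blocks of unbounded size, and let the concepts be all subsets of single blocks.

The two directions of Theorem 15 rest on the following lemmas.

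**Lemma 13.** *Suppose that $c$ has a Schreier sequence, and let $\rho(k)\to0$. There are a countable set $Z\subseteq X$ and a distribution $D$ with support $Z$ such that $\mathit{OptTE}^D_k(c\cap Z,\mathcal C|_Z)\ge\rho(k)$ for infinitely many $k$.*

**Proof:** We construct finite blocks $B_1,B_2,\dots$ and spread mass $2^{-i}$ uniformly over $B_i$. Let $\delta_i$ be the minimum of $2^{-i-1}$ and the masses of the points in earlier blocks. Choose $k_i>k_{i-1}$ with $\rho(k_i)\le\delta_i$, where $k_0:=0$. Choose $n_i\ge2k_i$ larger than every index used so far, and put
$$B_i:=\{x_{n_i},\dots,x_{n_i+2k_i-1}\},\qquad Z:=\bigcup_iB_i.$$

Let $S$ be a realizable sample on $Z$ with $|S|\le k_i$. If $S$ lies on a block before $B_i$, its error is at least $\delta_i$. Otherwise, add to $S$ the lies at $k_i$ points of $B_i$ that it does not mention. The new sample is truthful before index $n_i$, and has at most $2k_i\le n_i$ examples from that index on. It is realizable by Definition 12. Hence the error of $S$ is at least $2^{-i-1}\ge\delta_i$. ■

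**Lemma 14.** *If $c$ has no Schreier sequence, then there is an integer $k$ such that, for every finite $Y\subseteq X$, some sample of size at most $k$ forces $c$ on $Y$.*

**Proof:** Suppose that there is no such $k$. Then for every $k$ there is a finite set $Y_k$ such that
$$|S|\le k\text{ and }S\text{ is realizable}\ \Rightarrow\ \exists y\in Y_k,\ \ S\cup\{y^\bot\}\text{ is realizable}.\tag{5}$$
We construct a Schreier sequence.

For an ultrafilter $p$ on $X$, write $\forall^p x\,\varphi(x)$ for $\{x\mid\varphi(x)\}\in p$. This quantifier commutes with finite conjunctions and finite disjunctions. For a sample $S$ and a finite word $w=p_1\cdots p_j$ of ultrafilters, let $\Phi(S,w)$ be the statement
$$\forall^{p_1}u_1\,\forall^{p_1}v_1\cdots\forall^{p_j}u_j\,\forall^{p_j}v_j,\quad S\cup\{u_1^\top,v_1^\bot,\dots,u_j^\top,v_j^\bot\}\text{ is realizable}.$$
This statement is *monotone*: it remains true when $S$ is replaced by a subset or $w$ by a subsequence. Call $w$ *good* if $\Phi(G^\top,w)$ holds for every finite $G$. The empty word is good.

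*Step 1: extending a good word.* For a good word $w$ of length $j$ and a finite set $G$, let
$$A(G,w):=\{y\mid\Phi(G^\top\cup\{y^\bot\},w)\}.$$
Apply (5) with $k=|G|+2j$ inside the quantifiers of $\Phi(G^\top,w)$, and move the finite disjunction over $Y_k$ to the outside. This shows that $A(G,w)\ne\emptyset$.

If an ultrafilter $p$ contains $A(G,w)$ for every finite $G$, then $pw$ is good. Indeed, for every $G$ and $u$, the relation $A(G\cup\{u\},w)\in p$ says that $\forall^pv\ \Phi(G^\top\cup\{u^\top,v^\bot\},w)$.

*Step 2: an ultrafilter whose powers are all good.* Let $\kappa$ be an uncountable cardinal larger than the number of ultrafilters on $X$. By transfinite recursion we choose $p_\alpha$ for $\alpha<\kappa$ so that every word $p_{\alpha_1}\cdots p_{\alpha_j}$ with $\alpha_1>\dots>\alpha_j$ is good.

At stage $\beta$, consider all sets $A(G,w)$, where $G$ is finite and $w$ is such a decreasing word with indices below $\beta$. Take finitely many of these sets. Let $G^*$ be the union of their sets $G$, and let $w^*$ be the decreasing word on the union of their index sets. The word $w^*$ is good by the induction hypothesis. By monotonicity, the chosen sets all contain $A(G^*,w^*)$, which is nonempty. So some ultrafilter $p_\beta$ contains every set under consideration, and Step 1 shows that it has the required property.

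By the choice of $\kappa$, some ultrafilter $p$ equals $p_\alpha$ for infinitely many $\alpha$. The word $p^j$ consisting of $j$ copies of $p$ is therefore good for every $j$.

*Step 3: the sequence.* By monotonicity, for $j\ge1$,
$$\Phi(S,p^j)\ \Rightarrow\ \forall^px,\ \big[\Phi(S\cup\{x^\top\},p^{j-1})\text{ and }\Phi(S\cup\{x^\bot\},p^{j-1})\big].\tag{6}$$
Given $x_1,\dots,x_{t-1}$, choose $x_t$ satisfying the bracket in (6) for every sample $S$ on $\{x_1,\dots,x_{t-1}\}$ and every $j\in[1,t]$ such that $\Phi(S,p^j)$ holds. This is possible because a finite intersection of members of $p$ is nonempty. The case $S=\{x_1,\dots,x_{t-1}\}^\top$ and $j=1$ shows that $x_t$ differs from the earlier points.

Now fix $i$, indices $i\le t_1<\dots<t_i$, and arbitrary labels for $x_{t_1},\dots,x_{t_i}$. Since $p^i$ is good, $\Phi(\{x_1,\dots,x_{i-1}\}^\top,p^i)$ holds. Add the $i$ labeled points in increasing order of index. The current exponent never exceeds the index of the next point, so each addition preserves $\Phi$ and lowers the exponent by one. At exponent zero we have a realizable sample. Thus $x_1,x_2,\dots$ is a Schreier sequence. ■

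The next theorem is a teaching analogue of the classification of universal learning rates [BHM+21], from which we take the meaning of "arbitrarily slow". Here there are only two cases.

**Theorem 15.** *For every class $\mathcal C$ and every $c\in\mathcal C$, exactly one of the following holds.*

1. *The target has no Schreier sequence. For every measurable $Z\subseteq X$, there is an integer $k$ such that $\mathit{OptTE}^D_k(c\cap Z,\mathcal C|_Z)=0$ for every distribution $D$ on $Z$.*
2. *The target has a Schreier sequence. For every $\rho(k)\to0$, there are a countable $Z\subseteq X$ and a distribution $D$ on $Z$ such that $\mathit{OptTE}^D_k(c\cap Z,\mathcal C|_Z)\ge\rho(k)$ for infinitely many $k$.*

**Proof:** If there is a Schreier sequence, apply Lemma 13. Otherwise $c\cap Z$ has none in $\mathcal C|_Z$, and in particular no infinite set has all its finite subsets shattered. Take $k$ from Lemma 14, applied to $\mathcal C|_Z$. For every $D$ and $\varepsilon>0$, Lemma 4 gives an $\varepsilon$-net, and some sample of size at most $k$ forces the target on it. ■

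The set $Z$ is the pool from which the teacher takes examples, and the quantifier over it is necessary. Adding one private instance to every concept makes every target teachable by one example, but destroys no Schreier sequence.

## 5 Complexity of Teaching Halfspaces

### 5.1 Preliminaries

Let $X$ be finite. The *one-inclusion graph* of $\mathcal C$ joins two concepts when they differ on exactly one instance.

**Fact 16 ([HLW94]).** *The one-inclusion graph of a class $\mathcal B$ of VC dimension at most $d$ has at most $d|\mathcal B|$ edges.*

A class is *shortest-path-closed* if any two concepts $h,h'$ are joined in this graph by a path of length $|h\Delta h'|$. In such a class, $\mathit{TD}(h,\mathcal C)\le\deg(h)$ [DFSZ14]. Indeed, the first edge of a shortest path from $h$ to $h'$ changes an instance of $h\Delta h'$, so the instances on the edges at $h$ distinguish $h$ from every other concept.

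For $X\subseteq\mathbf R^n$, let $\mathcal H(X)$ be the class of sets $\{x\in X\mid f(x)>0\}$ with $f$ affine. When $X$ is finite, we always take $f$ to be nonzero on $X$. The concepts then correspond to the chambers cut out by the distinct hyperplanes $\{f\mid f(x)=0\}$, $x\in X$. A generic segment between two chambers crosses the hyperplanes that separate them one at a time, and crosses no others. Hence $\mathcal H(X)$ is shortest-path-closed, as is well known (see [Ant26]). Its VC dimension is at most $n+1$.

### 5.2 Shortest-Path-Closed Classes

Let $\mathcal B_s:=\{h\in\mathcal C\mid|c\Delta h|\le s\}$. Doliwa et al. [DFSZ14] bounded the average teaching dimension by applying Fact 16 to the whole class. We apply it to growing balls around the target.

**Theorem 17.** *Let $\mathcal C$ be shortest-path-closed, $c\in\mathcal C$, $d\ge1$, and $k\ge2d$. Put*
$$q:=\frac{k+1-d}{d},\qquad r:=\lfloor\log_q|\mathcal C|\rfloor.$$
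*If $\mathcal B_{r+1}$ has VC dimension at most $d$, then some $h\in\mathcal B_r$ has $\mathit{TD}(h,\mathcal C)\le k$. Consequently, $\mathit{OptTE}_k(c,\mathcal C)\le r/|X|$.*

**Proof:** Suppose that every concept in $\mathcal B_r$ has degree at least $k+1$. Let $e_s$ be the number of edges inside $\mathcal B_s$. Every edge that meets $\mathcal B_s$ lies inside $\mathcal B_{s+1}$. For $s\le r$, Fact 16 therefore gives
$$(k+1)|\mathcal B_s|\le\sum_{h\in\mathcal B_s}\deg(h)\le e_s+e_{s+1}\le d|\mathcal B_s|+d|\mathcal B_{s+1}|.$$
Thus $|\mathcal B_{s+1}|\ge q|\mathcal B_s|$, and $|\mathcal B_{r+1}|\ge q^{r+1}>|\mathcal C|$, which is impossible.

So some $h\in\mathcal B_r$ has degree at most $k$. A minimum teaching set of $h$ has teaching error $|c\Delta h|/|X|\le r/|X|$ for the target $c$. ■

### 5.3 Halfspaces

Small balls of halfspaces have a lower dimension than the whole class.

**Lemma 18.** *Let $X\subseteq\mathbf R^n$ be finite and $c\in\mathcal H(X)$. If $(n+2)s<|X|$, then $\mathcal B_s$ has VC dimension at most $n$.*

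**Proof:** Suppose that $\mathcal B_s$ shatters $n+1$ points. They are affinely independent, so evaluation at them identifies the affine functions with $\mathbf R^{n+1}$. Choose one function for each concept in $\mathcal B_s$. The chosen functions meet every open orthant, so their convex hull contains $0$. By Carathéodory's theorem, $0$ is a convex combination of at most $n+2$ of them.

Since $(n+2)s<|X|$, there is a point at which all the corresponding concepts agree with $c$. The functions have the same nonzero sign at this point, a contradiction. ■

Our first application is to the class $\mathcal T_n:=\mathcal H(\{0,1\}^n)$ of threshold functions. It contains the monomials studied in [KS09].

**Theorem 19.** *Let $n\ge17$. For every $c\in\mathcal T_n$,*
$$\mathit{OptTE}_n(c,\mathcal T_n)\ge\frac14,\qquad \mathit{OptTE}_{2n}(c,\mathcal T_n)\le\frac{n^3}{2^n},\qquad \mathit{OptTE}_{3n}(c,\mathcal T_n)\le\frac{n^2}{2^n}.$$
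*For the empty target and $1\le k<2^n$, every sample of size at most $k$ has error at least $2^{-n}$, and every truthful one has error at least $1/(2k)$.*

**Proof:** We use the classical bound $|\mathcal T_n|\le2^{n^2}$ [Mur71] and apply Theorem 17 with $d=n$. For $k=2n$ we have $\log q=\log(1+1/n)\ge1/n$, so $r\le n^3$. For $k=3n$ we have $q>2$, so $r\le n^2$. In both cases Lemma 18 supplies the assumption on $\mathcal B_{r+1}$, because $(n+2)(n^3+1)<2^n$ for $n\ge17$.

Next, let $f$ realize a sample of size at most $n$. Some nonzero affine function $v$ vanishes on its instances, so $f+\lambda v$ and $f-\lambda v$ also realize it. For large $\lambda$, these two concepts differ wherever $v\ne0$, which is on at least half of the cube. One of them has error at least $1/4$.

Every singleton is a threshold function, so teaching $\emptyset$ exactly needs all $2^n$ examples. The last claim follows as in Lemma 17 of [KS09]. Fixing the first $j:=\lceil\log(k+1)\rceil$ coordinates divides the cube into more than $k$ subcubes. One of them avoids the sample. It is a threshold function of mass $2^{-j}\ge1/(2k)$. ■

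For distributions without atoms, no preamble is needed and the exact number of examples can be determined.

**Theorem 20.** *For every Borel set $X\subseteq\mathbf R^n$ and every atomless distribution $D$ on $X$,*
$$\mathit{OptTE}^D_{2n}(\mathcal H(X))=0.$$
*There are such $X$ and $D$ with $\mathit{OptTE}^D_{2n-1}(\mathcal H(X))\ge1/(2n)$.*

**Proof:** Fix a target $c$ and draw $N$ independent points from $D$. Almost surely they form a set $Y$ of size $N$. By Sauer's lemma, $|\mathcal H(Y)|\le(N+1)^{n+1}$. Apply Theorem 17 to $\mathcal H(Y)$ with $d=n$ and $k=2n$. Here $r=O(n^2\log N)$, so Lemma 18 supplies its assumption when $N$ is large.

We obtain a realizable sample of size at most $2n$ such that every consistent halfspace differs from $c$ on at most $r$ points of $Y$. By (1), its teaching error is at most $r/N+o(1)$, which tends to zero.

For the lower bound, let $z_1,\dots,z_n\in\mathbf R^{n-1}$ be affinely independent. Let $D$ be uniform on the union $X$ of the segments $\{(t,z_i)\mid -1\le t\le1\}$, and let the target be $\{t>0\}$. An affine function has the form $at+b_i$ on segment $i$, and the $b_i$ can be chosen independently. A realizable sample of size less than $2n$ has at most one example on some segment $i$. By changing $b_i$ alone, we find a consistent concept that is constant on that segment. Its error is at least $1/(2n)$. ■

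The last theorem shows that the tradeoff in Theorem 17 is tight, already for halfspaces.

**Theorem 21.** *For $n\ge2$, $k\ge3n+2$, and $N\ge4k$,*
$$\max_{X\subseteq\mathbf R^n,\ |X|=N}\mathit{OptTE}_k(\mathcal H(X))=\Theta\!\left(\frac{n\log(N/n)}{N\log(k/n)}\right),$$
*with absolute constants.*

**Proof:** For the upper bound, apply Theorem 17 with $d=n+1$. We have $q\ge\max\{2,k/(3n)\}$, so $\log q=\Omega(\log(k/n))$. Sauer's lemma gives $\log|\mathcal H(X)|=O(n\log(N/n))$.

For the lower bound, put
$$m:=\lfloor n/2\rfloor,\qquad b:=\lfloor2k/m\rfloor+2,\qquad L:=\lfloor\log_b(N/m)\rfloor.$$
Since $mb\le4k\le N$, we have $L\ge1$.

Inscribe a regular $b$-gon in the unit circle. Give it depth $0$ and call all its sides *outer*. To each outer side of a polygon of depth less than $L-1$, attach an inscribed $b$-gon in the part of the disc beyond that side. The new polygon has depth one greater, and its other $b-1$ sides are outer. The sides span at most $b^L$ lines, and none of these lines meets the interior of a polygon. Each polygon lies on the same side as the origin of the line through any of its outer sides.

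Write each line as $1+a\cdot z=0$ with $a\in\mathbf R^2\setminus\{0\}$. For $i\in[1,m]$, let $X_i\subseteq\mathbf R^n$ consist of these vectors $a$, placed in coordinates $2i-1,2i$ with zeros elsewhere. Add vectors with $0<\|a\|<1$ to $X_1$ until $X:=\bigcup_iX_i$ has $N$ points. The lines of the added vectors miss the disc. The target is $c:=X$.

An affine function has the form $w_0+a\cdot w_i$ on $X_i$, and the vectors $w_i\in\mathbf R^2$ can be chosen independently. Each polygon $P$ determines a chamber
$$\{(w_0,w_i)\mid w_0>0,\ w_i/w_0\in\operatorname{int}P\}$$
of $\mathcal H(X_i)$, whose walls correspond to the sides of $P$. The polygon of depth $0$ represents the target. Crossing a wall of a polygon of depth less than $L-1$ leads to a polygon whose depth differs by one. Since $\mathcal H(X_i)$ is shortest-path-closed, every concept with fewer than $L$ mistakes on $X_i$ is represented there by a polygon.

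Let $S$ be realizable with $|S|\le k$, and let $h$ be a consistent concept farthest from $c$. Suppose that $h$ makes fewer than $L$ mistakes on $X_i$. By moving $w_i$ alone, we can cross any outer side of its polygon. This adds one mistake and changes nothing else, so the corresponding instance must occur in $S$. Hence $S$ has at least $b-1>2k/m$ examples in $X_i$.

This can happen for fewer than $m/2$ indices $i$. Therefore
$$|c\Delta h|\ge\frac{mL}2=\Omega\!\left(\frac{n\log(N/n)}{\log(k/n)}\right).$$
■

## 6 Conclusions

The advantage of lying that Kobayashi and Shinohara found for the empty monomial belongs to a general phenomenon. In every class of finite VC dimension, each target can be taught to any accuracy by a fixed number of examples, and $d$ lies are enough. Beyond finite VC dimension, Schreier sequences are the only obstruction.

Table 1 compares the two kinds of teachers. The truthful lower bounds for the first three settings come from the empty target with instances on a circle.

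**Table 1:** Worst case error with $k$ examples, for $n\geq2$ and within the ranges of the cited theorems. The last column is new.

| Setting | Truthful teacher | Teacher who may lie |
|---|---|---|
| Finite VC dimension, fixed target | can be at least $1/k$ for all $k$ | $0$ at a finite $k$ (Theorem 9) |
| Halfspaces in $\mathbf R^n$, atomless $D$ | at least $1/k$ | $0$ at $k=2n$ (Theorem 20) |
| Halfspaces on $N$ points of $\mathbf R^n$ | $\Omega(1/k)$ | $\Theta\big(\frac{n\log(N/n)}{N\log(k/n)}\big)$ (Theorem 21) |
| Threshold functions | at least $1/(2k)$ | at most $n^3/2^n$ at $k=2n$ (Theorem 19) |

Several questions remain. Can the function $g_d$ in Theorem 10 be polynomial in $k$ and $1/\varepsilon$ for fixed $d$? Where between $n$ and $2n$ examples does the error for threshold functions become exponentially small? Can the samples of Theorem 19 be computed in polynomial time from the weights of the target?
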